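# Audit Corrections as Squared Distances: A Short Proof of the CC-MMD Limit Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Gligić and Farahi estimate the maximum mean discrepancy (MMD) to a latent clean distribution from a contaminated sample, noisy membership scores, and a random audit. They show that their estimator, CC-MMD, is asymptotically normal around its oracle counterpart and consistent for the population discrepancy. Their proof treats linear and pairwise corrections separately, assumes a joint Gaussian limit for them, and then expands two ratios. We give a shorter proof from one observation: up to a deterministic error of order $1/m$, where $m$ is the audit size, the normalized corrected pair sum is the squared length of a corrected mean vector. Expanding that square reduces the audit error to the error of one scalar sample mean. The only sampling theory needed is the variance formula and the central limit theorem for such a mean. We recover all of the original theorems, derive the normality that was assumed, identify the variance, and allow the audit fraction to vanish.

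## 1 Introduction

In 1802, Laplace set out to measure the population of France without counting everyone. Births were registered throughout the country, while inhabitants were counted in a sample of communes. He combined the two sources through a ratio, and went on to give a normal approximation to its error [1]. Machine learning now faces a similar situation, with cheap scores for every observation and trusted labels for a few. The quantity of interest, however, is often a sum over pairs of observations, which appears to demand more than the classical theory of means and ratios.

We study the estimator of Gligić and Farahi [2] for a pool drawn from
$$r=(1-\epsilon)q+\epsilon z,$$
with target $q$ and unknown contaminant $z$. Their main result is that CC-MMD recovers the oracle statistic with Gaussian error at the $\sqrt m$ scale, and is therefore consistent for $\mathrm{MMD}^2(p,q;k)$ [2, Theorems 3.2–3.4].

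The obstacle is a sum over pairs of audited points. In [2], its Gaussian limit, jointly with the linear terms, is a hypothesis. For a related measurement-error estimator, Farahi and Vashistha [3] control the pair sum through a Hoeffding projection and an exact variance formula for the degenerate part.

We avoid both devices by keeping the pieces of the corrected sum together. They form a square. The nonlinear part of the error is then the squared length of a sample-mean error, and its expectation is an ordinary variance.

## 2 The Contaminated Pool and the Corrected Statistic

This section recalls the estimator of [2]. Our assumptions are collected in Appendix A.

**Problem Setup.** Let $k$ be a positive definite kernel with $|k|\le K$. The data are a reference sample $X_1,\dots,X_n$ and a pool $W_1,\dots,W_N$. Pooled point $j$ has a latent membership label $I_j\in\{0,1\}$ and an observed score $\widetilde I_j\in[0,1]$. Labels are revealed on a uniformly random set $L\subset\{1,\dots,N\}$ of size $m$. Put
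$$\Delta_j=I_j-\widetilde I_j\in[-1,1],\qquad k_{j\ell}=k(W_j,W_\ell).$$
The symbols $\mathbb P_L$ and $\mathbb E_L$ refer to the audit, with all data, labels and scores held fixed.

**Target and Oracle.** For independent $X,X'\sim p$ and $Y,Y'\sim q$, write $\kappa_{pp}=\mathbb Ek(X,X')$, $\kappa_{pq}=\mathbb Ek(X,Y)$ and $\kappa_{qq}=\mathbb Ek(Y,Y')$. The target is
$$\mathrm{MMD}^2(p,q;k)=\kappa_{pp}+\kappa_{qq}-2\kappa_{pq}.$$
An oracle who sees every label can compute
$$A^\star_{pq}=\sum_{i,j}I_jk(X_i,W_j),\qquad A^\star_{qq}=\sum_{j\ne\ell}I_jI_\ell k_{j\ell}.$$

**Corrected Estimator.** The analyst instead computes
$$\widehat A_{pq}=\sum_{i,j}\widetilde I_jk(X_i,W_j)+\frac Nm\sum_i\sum_{j\in L}\Delta_jk(X_i,W_j),$$
$$\widehat A_{qq}=\sum_{j\ne\ell}\widetilde I_j\widetilde I_\ell k_{j\ell}+\frac{2N}m\sum_{j\in L}\sum_{\ell\ne j}\Delta_j\widetilde I_\ell k_{j\ell}+\frac{N(N-1)}{m(m-1)}\sum_{\substack{j,\ell\in L\\ j\ne\ell}}\Delta_j\Delta_\ell k_{j\ell}.\tag{1}$$
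Each $B$ below denotes the corresponding $A$ for the kernel $k\equiv1$. With $C=\frac1{n(n-1)}\sum_{i\ne i'}k(X_i,X_{i'})$, the two statistics are
$$\widehat{\mathrm{MMD}}^2_\star=C+\frac{A^\star_{qq}}{B^\star_{qq}}-2\frac{A^\star_{pq}}{B^\star_{pq}},\qquad \widehat{\mathrm{MMD}}^2_{\mathrm{CC}}=C+\frac{\widehat A_{qq}}{\widehat B_{qq}}-2\frac{\widehat A_{pq}}{\widehat B_{pq}}.$$
A ratio with zero denominator is set to zero.

**Design-unbiasedness.** The weights $N/m$ and $N(N-1)/\{m(m-1)\}$ are the reciprocals of the probabilities that a given unit or pair is audited. Taking $\mathbb E_L$ removes the weights and extends each sum to the whole pool. Since $\widetilde I_j+\Delta_j=I_j$, each of the four corrected sums has its oracle value as its mean. This proves [2, Theorem 2.1].

## 3 Finite-Sample Geometry and Asymptotic Guarantees

We first rewrite the sums geometrically and then state the limit theorems. All proofs are in Appendix B.

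For an array $a=(a_1,\dots,a_N)$ of numbers or vectors, define
$$\bar a=\frac1N\sum_ja_j,\qquad Da=\frac1m\sum_{j\in L}a_j-\bar a,\qquad S_a=\frac1{N-1}\sum_j(a_j-\bar a)(a_j-\bar a)^\top.$$
Thus $Da$ is the error of the audit mean. It is linear in $a$.

Factor the Gram matrix of the $n+N$ observations. This assigns Euclidean vectors $\psi_i$ to $X_i$ and $\phi_j$ to $W_j$, whose inner products are the kernel values and whose lengths are at most $\sqrt K$. Set
$$\nu=\frac1n\sum_i\psi_i,\qquad \mu=\frac1N\sum_jI_j\phi_j,\qquad \pi=\frac1N\sum_jI_j,$$
$$\widehat\mu=\mu+D(\Delta\phi),\qquad \widehat\pi=\pi+D\Delta,$$
where $\Delta\phi$ is the array $(\Delta_j\phi_j)_j$.

**Lemma 3.1 (Completing the square).** *Under Assumption A.1, for every audit set of size $m\ge2$,*
$$\frac{\widehat A_{pq}}{nN}=\langle\nu,\widehat\mu\rangle,\qquad \frac{A^\star_{pq}}{nN}=\langle\nu,\mu\rangle,\qquad \Big|\frac{\widehat A_{qq}}{N^2}-\|\widehat\mu\|^2\Big|\le\frac{4K}m,\qquad \Big|\frac{A^\star_{qq}}{N^2}-\|\mu\|^2\Big|\le\frac Km.$$
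*The same holds for the $B$'s, with $(\nu,\mu,\widehat\mu,K)$ replaced by $(1,\pi,\widehat\pi,1)$.*

**Oracle Recovery.** When $\pi>0$, the centroid of the clean points is $\theta=\mu/\pi$. By the lemma, CC-MMD essentially measures the squared distance from $\nu$ to the ratio estimate $\widehat\mu/\widehat\pi$ of this centroid. The first-order contribution of point $j$ turns out to be the scalar
$$h_j=\frac{2\Delta_j}{\pi}\langle\theta-\nu,\ \phi_j-\theta\rangle.\tag{2}$$

**Theorem 3.2 (Oracle recovery).** *Under Assumptions A.1 and A.2, fix any sequence of data sets with $\liminf\pi>0$. Then all denominators are positive with probability tending to one, and*
$$\boxed{\ \widehat{\mathrm{MMD}}^2_{\mathrm{CC}}-\widehat{\mathrm{MMD}}^2_\star=Dh+O_{\mathbb P_L}(1/m).\ }\tag{3}$$
*In particular, this difference tends to zero in $\mathbb P_L$-probability. If $(1-m/N)S_h\to V$, then*
$$\sqrt m\,\big(\widehat{\mathrm{MMD}}^2_{\mathrm{CC}}-\widehat{\mathrm{MMD}}^2_\star\big)\Rightarrow\mathcal N(0,V).\tag{4}$$

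**Joint Normality of the Corrected Sums.** Theorem 3.2 does not rely on a joint limit for the four sums, but the lemma gives one. Define
$$T_N=\sqrt m\,\Big(\frac{\widehat A_{pq}-A^\star_{pq}}{nN},\ \frac{\widehat B_{pq}-B^\star_{pq}}{nN},\ \frac{\widehat A_{qq}-A^\star_{qq}}{N^2},\ \frac{\widehat B_{qq}-B^\star_{qq}}{N^2}\Big)^{\!\top},$$
$$y_j=\Delta_j\big(\langle\nu,\phi_j\rangle,\ 1,\ 2\langle\mu,\phi_j\rangle,\ 2\pi\big)^{\!\top},\qquad \Sigma_N=(1-m/N)S_y.$$

**Theorem 3.3 (Joint CLT).** *Under Assumptions A.1 and A.2, fix any sequence of data sets. Then $T_N$ converges in distribution if and only if $\Sigma_N$ converges to a matrix $\Sigma$. In that case $T_N\Rightarrow\mathcal N(0,\Sigma)$.*

**Population Consistency.** It remains to let the data be random.

**Theorem 3.4 (Mixture model).** *Under Assumptions A.1–A.3, the following hold.*

1. *$\widehat{\mathrm{MMD}}^2_{\mathrm{CC}}\to\mathrm{MMD}^2(p,q;k)$ in probability, jointly over the data and the audit.*
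2. *For almost every realization of the data, Theorem 3.2 applies. If also $\Sigma_N\to\Sigma$, then (4) holds with $V=g^\top\Sigma g$, where*
$$g=\Big(-\frac2\alpha,\ \frac{2\kappa_{pq}}\alpha,\ \frac1{\alpha^2},\ -\frac{\kappa_{qq}}{\alpha^2}\Big)^{\!\top},\qquad\alpha=1-\epsilon.$$

**Recovery of the Original Theorems.** The hypotheses of [2] include Assumptions A.1–A.3. They also include a sampled-pair hypothesis [2, Assumption A.8], which posits a joint Gaussian limit for the terms whose sums are the coordinates of $T_N$. Under that hypothesis $T_N$ has a limit law, so $\Sigma_N$ converges by Theorem 3.3. Hence Theorem 3.3 gives [2, Theorem 3.2], Theorem 3.4(2) gives [2, Theorem 3.3], and Theorem 3.4(1) gives [2, Theorem 3.4]. As in the proofs of [2], conditional statements are understood for almost every realization.

The sampled-pair hypothesis served only to make $\Sigma_N$ converge, which by Theorem 3.3 is necessary for the joint limit to exist. For i.i.d. scores this convergence is automatic.

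**Corollary 3.5 (Explicit variance).** *In Theorem 3.4, suppose that the triples $(W_j,I_j,\widetilde I_j)$ are i.i.d. from a fixed law, independently of the reference sample, and that $m/N\to\rho\in[0,1]$. Then almost surely $\Sigma_N$ converges and (4) holds with*
$$V=\frac{4(1-\rho)}{(1-\epsilon)^2}\operatorname{Var}\big[\Delta_1\{w(W_1)-\mathbb Ew(Y)\}\big],\qquad w(x)=\mathbb Ek(x,Y)-\mathbb Ek(x,X).$$

**Remark 3.6 (The case $p=q$).** The function $w$ is the MMD witness function, up to sign and scale. It vanishes when $p=q$, and then $V=0$. In that case, the rule of choosing $m$ to make $V/m$ small [2, Remark 3.7] gives no guidance on the audit size.

## 4 Discussion

The argument of [2] passes through a limit theorem for the cross terms, a second one for the pair terms, their joint limit, a ratio-linearization lemma, and the four-dimensional delta method. Here the central statement (3) comes from restoring the diagonal of a double sum and expanding one square. No distributional analysis of a pair statistic is needed. The two variance-stability assumptions and the denominator assumption of [2] are never used, and consistency requires no central limit theorem.

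**Limitations and Open Questions.** The argument uses positive definiteness, which is part of the setting of [2], so it does not apply as written to arbitrary pair statistics. We do not treat unbounded kernels, unequal-probability audits, or scores fitted on the audit set. We also do not identify the second-order limit law when $p=q$.

## Related Work

**Kernel mean embeddings.** Writing squared MMD as a squared distance between mean vectors is standard, as is comparing its versions with and without diagonal terms [4]. Fawkes et al. [5] apply doubly robust corrections directly to mean embeddings in a causal setting.

**Difference and ratio estimation.** The quantities $\widehat\mu$ and $\widehat\pi$ are difference estimators [6], the construction that also underlies prediction-powered inference [7]. Identity (7) below is the classical residual identity for a ratio estimator [8, Chapter 6], applied to vectors. Audit corrections for pair counts appear earlier in [9].

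**U-statistics under sampling.** The usual approach to sampled pairs is an orthogonal decomposition [10]. Wang et al. [11] use a Hoeffding decomposition for prediction-assisted U-statistics under independent label draws. After [2], the closest work is [3]. It gives a design-based CLT for a measurement-error estimator with known denominators, assuming convergence of the covariances rather than a Gaussian limit. Its exact variance formula is finer information than we obtain, but the variance of a pair sum involves four audit indices at a time. Our remainder bound involves only two.

**Positioning.** The estimator and the original theorems are due to Gligić and Farahi, and the tools above are classical. Our contribution is the observation that they apply to CC-MMD through Lemma 3.1, together with the short proof and weaker hypotheses that follow.

## A Assumptions

Limits are taken as $N\to\infty$, with $n\ge2$ and $2\le m\le N$ depending on $N$.

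**Assumption A.1 (Kernel).** The kernel $k$ is measurable and symmetric, has positive semidefinite Gram matrices, and satisfies $|k|\le K$.

**Assumption A.2 (Audit).** Given all data, labels and scores, $L$ is uniform among the subsets of size $m$. Moreover, $m\to\infty$.

**Assumption A.3 (Mixture).** The pairs $(W_j,I_j)$ are i.i.d., with $\mathbb P(I_j=1)=1-\epsilon>0$. The law of $W_j$ is $q$ given $I_j=1$, and $z$ given $I_j=0$. The $X_i$ are i.i.d. from $p$, independently of these pairs, and $n/N\to\gamma\in(0,\infty)$. No model is imposed on the scores.

## B Proofs of the Results in the Main Text

### B.1 Classical facts about means

We use three standard facts, each of which is also used in [2].

**Variance.** Under Assumption A.2, $Da$ has mean zero and covariance $(1-m/N)S_a/m$ [8, Chapter 2]. Taking the trace gives, in any dimension,
$$\mathbb E_L\|Da\|^2=\frac{N-m}{m(N-1)}\cdot\frac1N\sum_j\|a_j-\bar a\|^2\le\frac1m\max_j\|a_j\|^2.\tag{F1}$$

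**Scalar CLT.** For uniformly bounded real arrays and $m\to\infty$,
$$(1-m/N)S_a\to\sigma^2\quad\text{implies}\quad\sqrt m\,Da\Rightarrow\mathcal N(0,\sigma^2).\tag{F2}$$
For $\sigma=0$ this is Chebyshev's inequality. For $\sigma>0$ it follows from Hájek's theorem [12], in the form of [13, Theorem 1]: the standardized sample mean tends to $\mathcal N(0,1)$ if
$$\frac{\max_j(a_j-\bar a)^2}{\min\{m,N-m\}\,S_a}\to0.$$
Here the numerator is bounded, and the denominator is at least $m(1-m/N)S_a\to\infty$.

**Strong law (F3).** Take two independent i.i.d. samples of sizes $n$ and $N$, with $n/N\to\gamma\in(0,\infty)$. Let $f$ be a fixed bounded measurable function of a fixed number of observations from each. Then the average of $f$ over all index tuples converges almost surely to its expectation at independent arguments.

Indeed, tuples with a repeated index form an $O(1/N)$ fraction, so they may be kept or dropped. Changing one observation moves the average by $O(1/N)$. McDiarmid's inequality [14] therefore bounds the probability of a deviation of size $t$ from the mean by $2e^{-c_0t^2N}$, for some $c_0>0$, and the Borel–Cantelli lemma applies.

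### B.2 Design-based results

**Proof of Lemma 3.1.** Since $I_j=\widetilde I_j+\Delta_j$,
$$\widehat\mu=\frac1N\sum_j\widetilde I_j\phi_j+\frac1m\sum_{j\in L}\Delta_j\phi_j.$$
The two $pq$ identities follow by bilinearity. Squaring gives
$$\|\widehat\mu\|^2=\frac1{N^2}\sum_{j,\ell}\widetilde I_j\widetilde I_\ell k_{j\ell}+\frac2{Nm}\sum_{j\in L}\sum_\ell\Delta_j\widetilde I_\ell k_{j\ell}+\frac1{m^2}\sum_{j,\ell\in L}\Delta_j\Delta_\ell k_{j\ell}.\tag{5}$$
Every summand has absolute value at most $K$. Compare (5) with (1) divided by $N^2$. The diagonal terms, which occur only in (5), total at most $K/N+2K/N+K/m$ in absolute value. The only other difference is the weight on the $m(m-1)$ audited pairs, which contributes at most
$$Km(m-1)\Big|\frac{N-1}{Nm(m-1)}-\frac1{m^2}\Big|=\frac Km-\frac KN.$$
The total is $2K/N+2K/m\le4K/m$.

The oracle sum $A^\star_{qq}/N^2$ differs from $\|\mu\|^2$ only by its diagonal, which is at most $K/N\le K/m$. For the $B$'s, apply the same argument to $k\equiv1$, with every feature vector equal to the number $1$. ∎

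**Proof of Theorem 3.2.** Choose $c>0$ with $\pi\ge2c$ for all large $N$. Implied constants depend only on $c$ and $K$. By (F1), $\widehat\pi-\pi=O_{\mathbb P_L}(m^{-1/2})$. We may therefore work on the event $\widehat\pi\ge c$, whose probability tends to one. Put $\widehat\theta=\widehat\mu/\widehat\pi$, and note that $\|\nu\|,\|\mu\|,\|\theta\|\le\sqrt K$ and $\|\widehat\mu\|\le2\sqrt K$.

For $m\ge8/c^2$, Lemma 3.1 shows that the normalized $pq$ denominators are at least $c$ and the normalized $qq$ denominators are at least $c^2/2$. Dividing the estimates in the lemma gives
$$\frac{\widehat A_{pq}}{\widehat B_{pq}}=\langle\nu,\widehat\theta\rangle,\qquad\frac{\widehat A_{qq}}{\widehat B_{qq}}=\|\widehat\theta\|^2+O(1/m).$$
The same formulas hold for the oracle ratios, with $\theta$ in place of $\widehat\theta$. Subtracting,
$$\widehat{\mathrm{MMD}}^2_{\mathrm{CC}}-\widehat{\mathrm{MMD}}^2_\star=2\langle\theta-\nu,\widehat\theta-\theta\rangle+\|\widehat\theta-\theta\|^2+O(1/m).\tag{6}$$
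Since $\mu=\pi\theta$, we have the exact identity
$$\widehat\theta-\theta=\frac{\widehat\mu-\widehat\pi\theta}{\widehat\pi}=\frac{Dv}{\widehat\pi},\qquad v_j=\Delta_j(\phi_j-\theta).\tag{7}$$

Here $\|v_j\|\le2\sqrt K$, so (F1) and Markov's inequality show that the squared term in (6) is $O_{\mathbb P_L}(1/m)$. By (2) and (7), the linear term in (6) equals $(\pi/\widehat\pi)Dh$. Since $|h_j|\le4K/c$, both $Dh$ and $\pi/\widehat\pi-1$ are $O_{\mathbb P_L}(m^{-1/2})$ by (F1). The linear term is therefore $Dh+O_{\mathbb P_L}(1/m)$.

This proves (3) and the convergence to zero. Applying (F2) to $h$ gives (4). ∎

**Proof of Theorem 3.3.** In Lemma 3.1, substitute
$$\|\widehat\mu\|^2-\|\mu\|^2=2\langle\mu,D(\Delta\phi)\rangle+\|D(\Delta\phi)\|^2,\qquad\widehat\pi^2-\pi^2=2\pi D\Delta+(D\Delta)^2.$$
By (F1), the two squares have expectations at most $K/m$ and $1/m$. Hence
$$\mathbb E_L\|T_N-\sqrt m\,Dy\|\le6(K+1)/\sqrt m.$$
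The $y_j$ are uniformly bounded. If $\Sigma_N\to\Sigma$, apply (F2) to $t^\top y_j$ for each $t\in\mathbb R^4$. The Cramér–Wold device gives $T_N\Rightarrow\mathcal N(0,\Sigma)$.

Conversely, suppose that $T_N$ has a limit law. The same argument along subsequences shows that this law is $\mathcal N(0,\Sigma)$ for every limit point $\Sigma$ of the bounded sequence $\Sigma_N$. The limit point is therefore unique, and $\Sigma_N$ converges. ∎

### B.3 Population results

**Proof of Theorem 3.4.** By (F3), almost surely,
$$\pi\to\alpha,\qquad C\to\kappa_{pp},\qquad\langle\nu,\mu\rangle\to\alpha\kappa_{pq},\qquad\|\mu\|^2\to\alpha^2\kappa_{qq}.$$
On this event Theorem 3.2 applies, and Lemma 3.1 gives $\widehat{\mathrm{MMD}}^2_\star\to\mathrm{MMD}^2(p,q;k)$. Thus, for every $t>0$,
$$\mathbb P_L\big(|\widehat{\mathrm{MMD}}^2_{\mathrm{CC}}-\mathrm{MMD}^2(p,q;k)|>t\big)\to0\quad\text{almost surely}.$$
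Taking expectations proves part 1 by bounded convergence.

For part 2, expanding the inner product in (2) gives $h_j=g_N^\top y_j$, where
$$g_N=\Big(-\frac2\pi,\ \frac{2\langle\nu,\mu\rangle}{\pi^2},\ \frac1{\pi^2},\ -\frac{\|\mu\|^2}{\pi^4}\Big)^{\!\top}\to g.$$
If $\Sigma_N\to\Sigma$, then $(1-m/N)S_h=g_N^\top\Sigma_Ng_N\to g^\top\Sigma g$, and Theorem 3.2 gives (4). ∎

**Proof of Corollary 3.5.** Each entry of $\bar y$ and of $N^{-1}\sum_jy_jy_j^\top$ is the average of a fixed bounded function over tuples of at most three observations. By (F3), applied with the i.i.d. triples as the pooled observations, $\Sigma_N\to(1-\rho)\operatorname{Cov}(y_\infty)$ almost surely, where
$$y_\infty=\Delta_1\Big(\int k(W_1,x)\,p(dx),\ 1,\ 2\alpha\int k(W_1,x)\,q(dx),\ 2\alpha\Big)^{\!\top}.$$
Since $\mathbb Ew(Y)=\kappa_{qq}-\kappa_{pq}$, we have $g^\top y_\infty=(2\Delta_1/\alpha)\{w(W_1)-\mathbb Ew(Y)\}$. Theorem 3.4(2) gives the stated variance. ∎
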